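# A Cubic Threshold for Adapting to the Hessian in Gradient-Free Stochastic Approximation on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive simultaneous perturbation methods estimate the Hessian matrix $H$ with a number of loss measurements per iteration that does not depend on the dimension $p$. This paper asks how many measurements are needed in total before learning $H$ can lower the mean-square error. The setting is a strictly convex quadratic loss with unknown Hessian eigenvectors, measured with Gaussian noise of variance $\sigma^2$ at $n$ sequentially chosen points of the unit ball. We prove a finite-sample lower bound that applies to all algorithms. It yields a threshold as $p\to\infty$ when $\sigma$ is fixed, the eigenvalues stay in a fixed positive interval without concentrating at one value, and the minimizer lies in a slowly shrinking ball. For $p^2\ll n\ll p^3$, the minimax error is asymptotic to $\sigma^2p\operatorname{tr}(H^{-2})/n$. This is attained with Bernoulli perturbations, iterate averaging, and no Hessian estimate. The smaller error $\sigma^2(\operatorname{tr}H^{-1})^2/n$ available with a known Hessian is attainable if and only if $n/p^3\to\infty$. In an ill-conditioned example, a fixed small error takes order $p^{5/2}$ measurements, although order $p^2$ suffice when $H$ is known.**

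***Index Terms*—Adaptive estimation, iterate averaging, minimax lower bounds, sequential design, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Gradient-free stochastic approximation (SA) seeks the minimizer $\theta^*\in\mathbb R^p$ of a loss $L(\theta)$ from noisy measurements of the loss itself. The Hessian $H$ can help in two ways. It can scale the steps, as in the Newton–Raphson method. It can also direct the measurements toward the flat directions of $L$, where an error in the gradient does the most harm.

Spall's second-order method 2SPSA [1] makes the first use of $H$. It estimates $H$ from four measurements per iteration and has a limiting covariance proportional to $H^{-2}$. That paper compares the method with iterate averaging, and it leaves open whether Bernoulli $\pm1$ perturbations are optimal for an adaptive method [1, Sec. II-D]. We study both matters by letting the method compete against every rule for placing measurements and every estimator.

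We work with quadratic losses, for which central differences are unbiased, and we limit the perturbations by confining measurements to the unit ball. There are two natural benchmarks for the mean-square error (MSE) after $n$ measurements with noise variance $\sigma^2$:

$$R_{\rm iso}=\frac{\sigma^2p\operatorname{tr}(H^{-2})}{n},\qquad R_{\rm kn}=\frac{\sigma^2(\operatorname{tr}H^{-1})^2}{n}. \tag{1.1}$$

The first corresponds to equal effort in all directions. The second corresponds to the best allocation for a known $H$. Their ratio lies between 1 and $p$.

Suppose that the eigenvectors of $H$ are unknown and the noise is Gaussian. Apart from explicit terms reflecting prior knowledge of $\theta^*$, we show that every algorithm has worst-case MSE at least

$$R_{\rm kn}+\frac{R_{\rm iso}-R_{\rm kn}}{1+n/n_0},$$

where $n_0$ is an explicit function of $\sigma$ and the spectrum. Under the conditions of Section IV, $n_0$ has order $p^3$, and the bound is asymptotically attained up to a constant factor in $n_0$.

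Let us summarize the closest earlier work. Sadegh and Spall [2] showed that Bernoulli perturbations are asymptotically best for first-order SPSA among distributions with independent symmetric components. Dippon and Renz [3] carried iterate averaging [4] to the gradient-free setting. Zhu [5] proposed using an inverse Hessian estimate as the perturbation covariance, which is the allocation behind $R_{\rm kn}$.

Among lower bounds, Shamir [6] established the order $p^2/n$ for the excess loss on well-conditioned quadratics. Yu *et al.* [7] found the Hessian-dependent optimal excess loss for quadratics. They also showed that an algorithm ignorant of $H$ attains it as $n\to\infty$ with $H$ fixed. Hong *et al.* [8] recently obtained the corresponding rates for losses with Lipschitz Hessian, leaving the nonasymptotic regime open. These lower bounds hold even when $H$ is known, so they cannot detect a cost of learning it. Initial costs of order $p^2$ for finding one hidden direction are known in bandit problems [9], [10]. To our knowledge, no earlier result locates the sample size at which adaptation to a full Hessian begins to pay.

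Our proof integrates by parts on the orthogonal group. This is a form of the van Trees method [11], and Wahl [12] used the method on that group to bound the error in estimating principal subspaces. The new step is to apply it to the square root of the posterior mean of $H^{-2}$, which controls the value of every sequential design.

Section II describes the model and two procedures. Section III gives finite-sample bounds, and Section IV derives the threshold and discusses efficiency. Section V treats an ill-conditioned example, and Section VI concludes. The Appendix contains the proofs for Sections III and IV.

## II. Problem Formulation and Methodology

### A. Measurement Model

The loss and its measurements are

$$L(\theta)=L_0-b^T\theta+\tfrac12\theta^TH\theta,\qquad y_t=y(x_t)=L(x_t)+\varepsilon_t, \tag{2.1}$$

so that $g(\theta)=H\theta-b$ is the gradient and $\theta^*=H^{-1}b$. A *procedure* chooses $x_1,\dots,x_n$ with $\|x_t\|\le1$ and then reports an estimate $\hat\theta$. Each choice may depend on earlier measurements and on an independent random seed.

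Fix eigenvalues $0<\lambda_1\le\dots\le\lambda_p$, not all equal, and a radius $0<\rho\le1/4$. The minimax risk is

$$R_n=\inf_{\text{procedures}}\ \sup_L\ E\|\hat\theta-\theta^*\|^2 .$$

The supremum is over all losses (2.1) with these eigenvalues and with $\|\theta^*\|\le\rho$. A procedure may thus use the spectrum, $\sigma$, and $\rho$, but it is not told the eigenvectors. Let $R_n^H$ be the corresponding risk when $H$ is fixed and known.

Call a procedure *isotropic* if $x_t=z_t+d_t$, where $\|z_t\|\le2\rho$ and the $d_t$ are drawn before the experiment, each with $E(d_td_t^T)$ a multiple of $I$. This covers SPSA and 2SPSA with Bernoulli perturbations of predetermined sizes and arbitrary gain matrices, provided the iterates are kept in the ball of radius $2\rho$.

We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. We also set

$$K=H^{-1},\quad \kappa_i=1/\lambda_i,\quad m_j=p^{-1}\operatorname{tr}K^j,\quad v=m_2-m_1^2,\quad \eta=R_{\rm iso}/\rho^2 .$$

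Note that $R_{\rm iso}-R_{\rm kn}=\sigma^2p^2v/n$. A small $\eta$ means that the prior bound on $\theta^*$ is weak compared with the data.

### B. Averaged SPSA

Let $N=\lfloor n/2\rfloor$ and $c=(1-2\rho)/\sqrt p$. Let the vectors $\Delta_k$ have independent Bernoulli $\pm1$ components. Starting from $\hat\theta_0=0$, use a constant scalar gain $a$:

$$\hat\theta_{k+1}=\hat\theta_k-aG_k,\qquad G_k=\mu_ks_k\,\frac{y(z_k+c\Delta_k)-y(z_k-c\Delta_k)}{2c}\,\Delta_k. \tag{2.2}$$

Here $\mu_k=\max\{1,\|\hat\theta_k\|/(2\rho)\}$, the random sign $s_k$ equals $\pm1$ with probabilities $(\mu_k\pm1)/(2\mu_k)$, and $z_k=s_k\hat\theta_k/\mu_k$.

When $\|\hat\theta_k\|\le2\rho$, this is the ordinary SPSA step. Otherwise, the rescaling keeps the measurements feasible without introducing bias. The reported estimate is the mean of $\hat\theta_{k_0},\dots,\hat\theta_{N-1}$ for some $k_0<N$. This procedure is isotropic.

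### C. A Procedure That Shapes Its Perturbations

Suppose that the eigenvalues lie in a known interval $[\lambda_-,\lambda_+]$. Put $\delta=\rho+1/p$ and $n'=(1-2\delta)n$. In Stages 1 and 2, every point $x$ is measured together with $-x$.

*1) Hessian Estimation:* Make $r=\lfloor n\lambda_-/(4\lambda_+p^2)\rfloor$ sweeps through the points $0$, $e_i$, and $(e_i\pm e_j)/\sqrt2$ for $i<j$, where the $e_i$ are the coordinate vectors. Let $q(x)$ be the mean of $y(x)+y(-x)$ over the sweeps. Define the symmetric matrix $\hat H$ by

$$\hat H_{ii}=q(e_i)-q(0),\qquad \hat H_{ij}=\frac12\left[q\!\left(\frac{e_i+e_j}{\sqrt2}\right)-q\!\left(\frac{e_i-e_j}{\sqrt2}\right)\right].$$

These measurements contribute $2prI$ to the design matrix $S=\sum_tx_tx_t^T$.

*2) Allocation:* From $\hat H$, form a symmetric matrix $B$ with eigenvalues in $[1/\lambda_+,1/\lambda_-]$. Measure at its unit eigenvectors just often enough to make $S\succeq n'B/\operatorname{tr}B$. Compute $\hat b=-S^{-1}\sum_tx_ty_t$ from both stages. We consider two rules for $B$.

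- The *plug-in rule* clips the eigenvalues of $\hat H$ to $[\lambda_-,\lambda_+]$ and inverts the result.
- The *Bayes rule* applies a uniformly random rotation to the coordinates before Stage 1 and takes $B=[E(K^2\mid\hat H)]^{1/2}$ in the rotated coordinates.

*3) Linear Solution:* Put $h=\lambda_-\hat b/(4\|\hat b\|)$. The quantity $[y(x)+y(-x)]/2-h^Tx$ is a noisy measurement of a quadratic with Hessian $H$. Its minimizer $Kh$ has norm at most $1/4$. Apply averaged SPSA to this quadratic for $\lfloor\delta n/4\rfloor$ iterations, with $1/4$ in place of $\rho$ and the tuning given in the proof of Theorem 2b. Report the result multiplied by $4\|\hat b\|/\lambda_-$.

Stage 3 approximates $K\hat b$ accurately even when $\hat H$ is a poor estimate.

### D. Motivation for the Cubic Threshold

In a random basis, the off-diagonal entries of a well-conditioned $H$ have size about $p^{-1/2}$. A measurement in the unit ball carries a bounded amount of Fisher information, shared among about $p^2/2$ entries. Each entry therefore has a standard error of about $p/\sqrt n$, which matches its size when $n$ has order $p^3$.

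This count is only a heuristic. A sequential procedure might concentrate on the eigenvectors that matter, and it needs a good allocation rather than a good estimate of every entry. The results below account for both possibilities.

## III. Finite-Sample Bounds

This section uses one condition.

- C.0: The model is that of Section II-A, and the $\varepsilon_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

*Comments on C.0:* Nothing is assumed about the form or convergence of a procedure, or about the condition number of $H$. The lower bounds extend immediately to any larger class of losses measured in the same ball.

The following lemma limits how well any matrix computed from the data can align with the Hessian. "Data" includes the seed.

*Lemma—Alignment Bound:* Assume C.0. Let $H=U\operatorname{diag}(\lambda_i)U^T$ with $U$ uniformly distributed on the orthogonal group, let $b$ be a random vector independent of $U$, and let $L_0=0$. For any procedure and any bounded symmetric matrix $M$ computed from the data,

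$$p\,E\operatorname{tr}[(K^2-m_2I)M]\le\frac{(\lambda_p-\lambda_1)\sqrt n}{2\sigma}\left(\tfrac12E\|K^2M-MK^2\|_F^2\right)^{1/2}. \tag{3.1}$$

*Theorem 1a—Lower Bound:* Assume C.0 and $\eta\le1$, and put

$$n_0=\frac{4\sigma^2p^3\,v\,\lambda_1^2}{9(\lambda_p-\lambda_1)^2}.$$

Then

$$R_n\ge\frac1{1+4\sqrt\eta}\left[R_{\rm kn}+\frac{R_{\rm iso}-R_{\rm kn}}{1+n/n_0}\right]-6\rho^2e^{-1/\sqrt\eta}. \tag{3.2}$$

For comparison, if $n>2p$, then

$$\frac{R_{\rm kn}}{1+4\sqrt\eta}-6\rho^2e^{-1/\sqrt\eta}\le R_n^H\le\frac{n}{n-2p}R_{\rm kn}, \tag{3.3}$$

and the upper bound in (3.3) holds for every $\eta$.

*Theorem 1b—Averaged SPSA:* Assume C.0, and put

$$\nu=\frac{\sigma^2p}{2(1-2\rho)^2}+27\lambda_p^2\rho^2,\qquad \zeta=\frac{a\nu\operatorname{tr}K}{2\rho^2}.$$

If $0<a\le1/\lambda_p$ and $\zeta<1$, the procedure of Section II-B has worst-case MSE at most

$$\frac{N\nu\operatorname{tr}K^2}{(1-\zeta)(N-k_0)^2}+\rho^2e^{-2a\lambda_1k_0}. \tag{3.4}$$

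Bounds (3.3) and (3.4) rest on standard allocation and averaging arguments (cf. [4], [7]). We prove them because their dependence on $p$ is needed below.

## IV. Asymptotic Risk and Efficiency Analysis

### A. Asymptotic Risk

Consider a sequence of problems subject to the following conditions.

- C.1: The noise level $\sigma$ is fixed, the eigenvalues lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, and $v\ge v_0$ for a fixed $v_0>0$.
- C.2: $p\to\infty$, $\rho\to0$, and $n\rho^2/p^2\to\infty$.
- C.3: $n/p^3\to\alpha\in[0,\infty]$.

*Comments on C.1–C.3:* Under C.1, the two benchmarks and their difference all have order $p^2/n$, and $n_0$ has order $p^3$. If $v$ tended to zero, the benchmarks would be asymptotically equal. C.2 describes the local phase of a search. The initial uncertainty is small compared with the permitted perturbations but large compared with the final error. In particular, $\eta\to0$.

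In this section, $C$ denotes a positive constant depending only on $\sigma$, $\lambda_\pm$, and $v_0$.

*Theorem 2a—Benchmarks:* Assume C.0–C.2. Then $R_n^H=(1+o(1))R_{\rm kn}$. The least worst-case MSE among isotropic procedures is $(1+o(1))R_{\rm iso}$, whether or not they are told $H$. Averaged SPSA attains this value with $a=\eta^{-1/2}/N$ and $k_0=\lceil\eta^{1/4}N\rceil$.

*Theorem 2b—Shaped Perturbations:* Assume C.0–C.2. The procedure of Section II-C eventually uses at most $n$ measurements. With the plug-in rule, its worst-case MSE is at most

$$R_{\rm kn}+\left[\frac{Cp^3}{n}+o(1)\right]\frac{p^2}{n}. \tag{4.1a}$$

With the Bayes rule, its worst-case MSE is at most

$$R_{\rm iso}-\left[\frac{n}{C(n+p^3)}-o(1)\right]\frac{p^2}{n}. \tag{4.1b}$$

The main asymptotic result concerns the fraction of the gap between the benchmarks that no procedure can close.

*Theorem 3—Cubic Threshold:* Assume C.0–C.3, and let $\omega_n=(R_n-R_{\rm kn})/(R_{\rm iso}-R_{\rm kn})$. Then

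$$\frac1{1+C\alpha}\le\liminf\omega_n\le\limsup\omega_n\le\frac1{1+\alpha/C}. \tag{4.2}$$

In particular, $R_n/R_{\rm iso}\to1$ if and only if $\alpha=0$, and $R_n/R_n^H\to1$ if and only if $\alpha=\infty$.

### B. Efficiency Analysis

The following conclusions hold under C.0–C.3.

*Bernoulli Perturbations:* When $\alpha=0$, Bernoulli perturbations are optimal among all sequential designs, including the leading constant. When $\alpha>0$, every isotropic procedure is asymptotically suboptimal, whatever its gain matrix. In this model, the answer to the question in [1] therefore depends on whether $n/p^3\to0$.

*Iterate Averaging:* When $\alpha=0$, no use of a Hessian estimate improves the leading term achieved by averaging. When $\alpha>0$, an improvement is possible, but it requires abandoning isotropic measurements. This does not conflict with the limit theorems of [1], which fix $p$ and the perturbation distribution. Nor does it address the transient from a distant starting point, which motivates the criticism of averaging in [1].

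*Measurement Cost:* Locating $\theta^*$ to a small fixed fraction of the perturbation radius takes order $p^2$ measurements. Adaptation begins to pay only after about $p$ times as many, when the MSE has already fallen to order $1/p$ of the squared radius. The number of measurements per iteration has no bearing on this threshold.

## V. An Ill-Conditioned Example

Under C.1, ignorance of $H$ costs a bounded factor. The finite-sample theorems show that the factor can otherwise grow with $p$.

Let $p=\ell^2$ for an integer $\ell\ge8$, and take $\sigma=1$ and $\rho=1/4$. Let $\ell$ eigenvalues equal $1/\ell$ and the others equal 1. Then

$$\operatorname{tr}K\le2p,\qquad p^{3/2}\le\operatorname{tr}K^2\le2p^{3/2},\qquad v\ge\ell-4\ge\ell/2,\qquad n_0\ge\tfrac29p^{5/2}.$$

Put $x=p^{5/2}/n$ and suppose $x\le1/32$. Then $\eta\le32x\le1$ and $R_{\rm iso}-R_{\rm kn}\ge x/2$, while $1+n/n_0\le5.5/x$. Hence (3.2) gives

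$$R_n\ge\frac{x^2}{55}-\frac38e^{-1/\sqrt{32x}}.$$

For an upper bound, note that $\nu\le4p$. The choice $a=1/(128p^2)$ gives $\zeta\le1/2$. With $k_0=\lfloor N/2\rfloor$, both terms in (3.4) are $O(x)$.

Combining these bounds with (3.3), there are absolute constants $C_1$ and $C_2$ such that, for $n\ge C_1p^{5/2}$,

$$\frac{p^5}{100\,n^2}\le R_n\le\frac{C_2\,p^{5/2}}{n},\qquad R_n^H\le\frac{5p^2}{n}. \tag{5.1}$$

Since $R_n$ is nonincreasing in $n$, reaching any sufficiently small fixed MSE takes order $p^{5/2}$ measurements when the eigenvectors are unknown. By (3.3), order $p^2$ suffice when they are known. Averaged SPSA attains the order $p^{5/2}$.

The cubic scale appears here as well, because (5.1) gives $R_n/R_n^H\ge p^3/(500n)$. This holds although only $\sqrt p$ directions have to be found.

## VI. Concluding Remarks

For noisy quadratics, adaptation to the Hessian is asymptotically free in fixed dimension [7]. Under C.0–C.3, it is free only when $n\gg p^3$, and it brings no first-order benefit when $n\ll p^3$. Without a bound on the condition number, ignorance of the eigenvectors can multiply the required number of measurements by order $\sqrt p$.

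Three questions remain. Theorem 3 does not determine the exact limit of $\omega_n$ for $0<\alpha<\infty$. We have not shown that $\sqrt p$ is the largest possible factor over all spectra. Finally, the upper bounds use the quadratic form of the loss, and we have not treated problems in which higher derivatives limit the perturbation size.

## Appendix
## Proofs of the Results in Sections III and IV

### Proof of Lemma (Alignment Bound)

Let $U_i$ be the columns of $U$, and write $M_{ij}=U_i^TMU_j$. Given $U$, $b$, and the seed, the measurements have density

$$f=\prod_t\varphi_\sigma\big(y_t-L(x_t)\big),$$

where $\varphi_\sigma$ is the noise density. In this expression, $x_t$ is a function of the seed and the earlier $y$ values, and it does not involve $U$.

Fix $i<j$. Replace $(U_i,U_j)$ by $(U_i\cos\phi+U_j\sin\phi,\ U_j\cos\phi-U_i\sin\phi)$, holding the data fixed. At $\phi=0$, the derivative of $M_{ij}$ is $M_{jj}-M_{ii}$, and the derivative of $\log f$ is

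$$\psi_{ij}=\sigma^{-2}(\lambda_i-\lambda_j)\sum_t\varepsilon_t(U_i^Tx_t)(U_j^Tx_t).$$

By invariance of the law of $U$, the integral $\iint M_{ij}f\,dy\,dU$ does not depend on $\phi$. We may differentiate under the integral because $M$ is bounded and, for fixed $b$, so are $L$ and its $\phi$-derivative on the unit ball. Averaging over $b$ and the seed gives

$$E(M_{ii}-M_{jj})=E(M_{ij}\psi_{ij}). \tag{A1}$$

The summands of $\psi_{ij}$ are martingale differences. With $\pi_{ti}=(U_i^Tx_t)^2$, it follows that

$$\sum_{i<j}E\psi_{ij}^2=\sigma^{-2}\sum_tE\sum_{i<j}(\lambda_i-\lambda_j)^2\pi_{ti}\pi_{tj}\le\frac{n(\lambda_p-\lambda_1)^2}{4\sigma^2}. \tag{A2}$$

Indeed, the inner sum equals $\|x_t\|^4$ times the variance of a distribution on $[\lambda_1,\lambda_p]$.

Multiply (A1) by $\kappa_i^2-\kappa_j^2$ and sum over $i<j$. The left side becomes the left side of (3.1). Also,

$$\sum_{i<j}(\kappa_i^2-\kappa_j^2)^2M_{ij}^2=\tfrac12\|K^2M-MK^2\|_F^2. \tag{A3}$$

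The Cauchy–Schwarz inequality with (A2) and (A3) gives (3.1). Q.E.D.

### Proof of Theorem 1a (Lower Bound)

There are four parts. The first two bound the risk in terms of the posterior mean of $K^2$. The third applies the lemma, and the fourth treats a known Hessian.

*Part 1:* Give $U$ any distribution, and set $L_0=0$. Independently of $U$, draw $b\sim N(0,\sigma^2I/\gamma)$ with $\gamma=4\sqrt\eta\,n/p$.

Given $U$ and the data, the likelihood is Gaussian in $b$, even though the design is sequential. The posterior covariance of $b$ is $\sigma^2(S+\gamma I)^{-1}$, where $S=\sum_{t\le n}x_tx_t^T$. Since $\theta^*=Kb$, every estimate has Bayes risk at least $\sigma^2E\operatorname{tr}[K^2(S+\gamma I)^{-1}]$.

We must remove the contribution of the event $\|\theta^*\|>\rho$. We may assume $\|\hat\theta\|\le\rho$, since projection onto this ball does not increase the worst-case MSE. The squared error on that event is then at most $4\|\theta^*\|^2$.

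Put $\tau=E\|\theta^*\|^2=\rho^2\sqrt\eta/4$. The variable $\|\theta^*\|^2/\tau$ is a convex combination of $\chi_1^2$ variables, so Jensen's inequality gives $E\exp(\|\theta^*\|^2/(4\tau))\le\sqrt2$. The function $xe^{-x/(4\tau)}$ decreases for $x\ge4\tau$, and $\rho^2\ge4\tau$. The event therefore contributes at most $4\sqrt2\rho^2e^{-\rho^2/(4\tau)}$. Thus every procedure satisfies

$$\text{worst-case MSE}\ \ge\ \sigma^2E\operatorname{tr}[K^2(S+\gamma I)^{-1}]-6\rho^2e^{-1/\sqrt\eta}. \tag{A4}$$

*Part 2:* Define

$$B=[E(K^2\mid\text{data})]^{1/2},\qquad \beta=p^{-1}E\operatorname{tr}B .$$

The matrix $B$ is positive definite, with eigenvalues in $[\kappa_p,\kappa_1]$, and $\operatorname{tr}B^2=pm_2$. The matrix $S$ is a function of the data, and $\operatorname{tr}S\le n$. Conditioning on the data and applying Cauchy–Schwarz gives

$$E\operatorname{tr}[K^2(S+\gamma I)^{-1}]=E\operatorname{tr}[B^2(S+\gamma I)^{-1}]\ge\frac{E(\operatorname{tr}B)^2}{n+p\gamma}\ge\frac{p^2\beta^2}{n(1+4\sqrt\eta)}. \tag{A5}$$

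*Part 3:* Now let $U$ be uniform. Put $u=m_2-\beta^2$ and $w=\beta^2-m_1^2$, so that $u+w=v$. By (A4) and (A5), it suffices to prove $u\le(n/n_0)w$, because this gives $w\ge v/(1+n/n_0)$.

Let $D=K-B$. Direct expansion gives

$$\operatorname{tr}(DB^{-1}D)=\operatorname{tr}(K^2B^{-1})-2\operatorname{tr}K+\operatorname{tr}B. \tag{A6}$$

Conditioning on the data shows that $E\operatorname{tr}(K^2B^{-1})=E\operatorname{tr}B$. Hence

$$E\|B-\beta I\|_F^2=pu,\qquad E\operatorname{tr}(DB^{-1}D)=2p(\beta-m_1). \tag{A7}$$

In particular, $u\ge0$ and $w\ge0$.

We apply the lemma to $M=(B-\beta I)(B+\beta I)^{-1}$. The function $F(x)=(x-\beta)/(x+\beta)$ is concave and vanishes at $\beta$, so $E\operatorname{tr}M\le0$. Therefore

$$E\operatorname{tr}[(K^2-m_2I)M]=E\operatorname{tr}[(B^2-\beta^2I)M]-uE\operatorname{tr}M\ge E\|B-\beta I\|_F^2=pu. \tag{A8}$$

Let $Q=\tfrac12E\|K^2M-MK^2\|_F^2$. We bound $Q$ in two ways.

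First, $(\kappa_i^2-\kappa_j^2)^2\le\kappa_1^2(\kappa_i^2+\kappa_j^2)$. Using (A3) and $|xF(x)|\le|x-\beta|$, we obtain

$$Q\le\kappa_1^2E\operatorname{tr}(K^2M^2)=\kappa_1^2E\operatorname{tr}(B^2M^2)\le\kappa_1^2pu. \tag{A9}$$

Second, $(\kappa_i^2-\kappa_j^2)^2\le4\kappa_1^2(\kappa_i-\kappa_j)^2$, and $B$ commutes with $M$. Thus

$$Q\le2\kappa_1^2E\|KM-MK\|_F^2=2\kappa_1^2E\|DM-MD\|_F^2 .$$

For $0<x\le x'$,

$$[F(x')-F(x)]^2\le\frac{4\beta^2}{(x+\beta)^2}\le\frac\beta x\le\beta\left(\frac1x+\frac1{x'}\right).$$

Evaluating $DM-MD$ entrywise in an eigenbasis of $B$ gives $\|DM-MD\|_F^2\le2\beta\operatorname{tr}(DB^{-1}D)$. By (A7),

$$Q\le8\kappa_1^2p\,\beta(\beta-m_1)\le8\kappa_1^2pw. \tag{A10}$$

Note that $\min\{u,8w\}\le9uw/(u+w)$. Substituting (A8)–(A10) into (3.1) and squaring gives

$$p^4u^2\le\frac{n(\lambda_p-\lambda_1)^2}{4\sigma^2}\cdot\frac{9\kappa_1^2p\,uw}{v}.$$

This yields $u\le(n/n_0)w$, the case $u=0$ being trivial. So (3.2) is proved.

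*Part 4:* If $U$ is fixed, then $B=K$, and (A4) and (A5) give the lower bound in (3.3).

For the upper bound, measure the pair $\pm U_i$ exactly $\lceil(n/2-p)\kappa_i/\operatorname{tr}K\rceil$ times for each $i$. This uses at most $n$ measurements and gives $S\succeq(n-2p)K/\operatorname{tr}K$. The even part of $L$ cancels in $\hat b=-S^{-1}\sum_tx_ty_t$, so $\hat b\sim N(b,\sigma^2S^{-1})$. The estimate $K\hat b$ has MSE

$$\sigma^2\operatorname{tr}(K^2S^{-1})\le\frac{\sigma^2(\operatorname{tr}K)^2}{n-2p}.$$

Q.E.D.

### Proof of Theorem 1b (Averaged SPSA)

All measurement points have norm at most $2\rho+c\sqrt p=1$. Central differences are exact for a quadratic, and $g$ is affine. The conditional mean of $G_k$ given the past is therefore

$$\frac{\mu_k+1}{2}\,g(\hat\theta_k/\mu_k)-\frac{\mu_k-1}{2}\,g(-\hat\theta_k/\mu_k)=g(\hat\theta_k).$$

For any vector $h$,

$$E[(\Delta_k^Th)^2\Delta_k\Delta_k^T]=\|h\|^2I+2hh^T-2\operatorname{diag}(h_i^2)\preceq3\|h\|^2I .$$

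Since $\|g(z_k)\|\le3\rho\lambda_p$, the martingale difference $\xi_k=G_k-g(\hat\theta_k)$ has conditional covariance at most $\mu_k^2\nu I$.

Solving (2.2) gives

$$\hat\theta_k=[I-(I-aH)^k]\theta^*+W_k,\qquad W_k=-a\sum_{j<k}(I-aH)^{k-1-j}\xi_j .$$

Thus $\|\hat\theta_k\|\le\rho+\|W_k\|$, which implies $\mu_k^2\le1+\|W_k\|^2/(2\rho^2)$. Also,

$$E\|W_k\|^2\le a\nu\operatorname{tr}K\cdot\max_{j<k}E\mu_j^2,$$

because $a^2\sum_{j\ge0}(1-a\lambda)^{2j}\le a/\lambda$ when $0<a\lambda\le1$. Induction from $\mu_0=1$ gives $E\mu_k^2\le1/(1-\zeta)$ for all $k$.

The reported estimate has bias of norm at most $\rho e^{-a\lambda_1k_0}$. Its random part is $-(N-k_0)^{-1}\sum_{j<N}A_j\xi_j$, where

$$A_j=a\sum_{k=\max\{k_0,j+1\}}^{N-1}(I-aH)^{k-1-j}.$$

Each $A_j$ commutes with $K$ and satisfies $0\preceq A_j\preceq K$. Orthogonality of the $\xi_j$ now gives (3.4). Q.E.D.

### Proof of Theorem 2a (Benchmarks)

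Since $\eta\to0$, we have $\rho^2e^{-1/\sqrt\eta}=o(\rho^2\eta)=o(p^2/n)$. The first assertion follows from (3.3).

For an isotropic procedure, fix any $H$ and use the prior for $b$ in (A4). Since $\|d_t\|\le1+2\rho$ and $E(d_td_t^T)$ is a multiple of $I$,

$$E(x_t^TK^2x_t)\le E(d_t^TK^2d_t)+O(\rho)\le m_2+O(\rho).$$

Every positive definite $X$ satisfies $X^{-1}\succeq2(p/n)I-(p/n)^2X$. Taking $X=S+\gamma I$ gives

$$\sigma^2E\operatorname{tr}[K^2(S+\gamma I)^{-1}]\ge[1-O(\rho)-4\sqrt\eta]R_{\rm iso}.$$

Together with (A4), this proves the lower bound, even for known $H$.

For the stated tuning, $k_0/N\to0$, $\zeta=O(\sqrt\eta)$, and $\nu=(1+o(1))\sigma^2p/2$. Also $a\to0$, because $1/\eta=O(n)$. The last term in (3.4) is at most $\rho^2\exp(-2\lambda_-\eta^{-1/4})=o(R_{\rm iso})$. Hence (3.4) equals $(1+o(1))R_{\rm iso}$. Q.E.D.

### Proof of Theorem 2b (Shaped Perturbations)

Eventually $r\ge1$ and $n'\ge n/2$, so $2prI\preceq n'B/\operatorname{tr}B$. Stages 1 and 2 then use at most $n'+2r+2p$ measurements. The extra terms count the measurements at zero and the rounding. Eventually $2r+2p\le n/p\le\delta n$. Stage 3 uses at most $\delta n$ measurements, so the budget is respected.

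The estimate $\hat H$ is unbiased, and its law does not depend on $b$ or $L_0$. Each entry has variance at most $4\sigma^2/r$. Therefore

$$E\|\hat H-H\|_F^2=O(p^4/n). \tag{A11}$$

The design depends on the noise only through the sums within the pairs of Stage 1. The error $\hat b-b$ is a linear combination of the differences within pairs. Gaussian sums and differences are independent, so $\hat b\sim N(b,\sigma^2S^{-1})$ given the design and the rotation, if any. Consequently,

$$E\|K\hat b-\theta^*\|^2\le\frac{\sigma^2}{n'}EZ,\qquad Z=\operatorname{tr}B\cdot\operatorname{tr}(K^2B^{-1}). \tag{A12}$$

Here $Z=O(p^2)$ always, and $E\|\hat b\|^2=O(\rho^2+p^2/n)=O(\rho^2)$.

In Stage 3, let $N_3=\lfloor\delta n/4\rfloor$. Take $k_0=\lfloor N_3/2\rfloor$ and $a=a_0/p^2$, with the constant $a_0$ small enough that $a\le1/\lambda_+$ and $\zeta\le1/2$. Theorem 1b, with noise variance $\sigma^2/2$, bounds the conditional MSE for $Kh$ by $O(p^2/N_3)$. After rescaling,

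$$E\|\hat\theta-K\hat b\|^2=O\!\left(\frac{\rho^2p^2}{\delta n}\right)=o(p^2/n).$$

By (A12) and Minkowski's inequality, the final MSE is at most $\sigma^2EZ/n+o(p^2/n)$, uniformly over the losses. It remains to bound $EZ$.

*Plug-in Rule:* Put $J=\operatorname{tr}[(K-B)B^{-1}(K-B)]$. The identity (A6) and the arithmetic–geometric mean inequality give $Z\le(\operatorname{tr}K+J/2)^2$.

Clipping is the Frobenius projection onto a convex set containing $H$. Hence $J\le\lambda_+\lambda_-^{-4}\|\hat H-H\|_F^2$. Since $J=O(p)$ always, (A11) yields

$$EZ\le(\operatorname{tr}K)^2+O(p^5/n).$$

This proves (4.1a).

*Bayes Rule:* Put $\bar\beta=\operatorname{tr}B/p$. Conditioning on $\hat H$ and using $\operatorname{tr}B^2=pm_2$ gives

$$EZ=E(\operatorname{tr}B)^2=p^2m_2-pE\|B-\bar\beta I\|_F^2. \tag{A13}$$

The multiple of $I$ closest to $B^2$ is $m_2I$, so

$$\|B^2-m_2I\|_F\le\|B^2-\bar\beta^2I\|_F\le2\lambda_-^{-1}\|B-\bar\beta I\|_F. \tag{A14}$$

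By the definition of $B$ and the unbiasedness of $\hat H$,

$$E\operatorname{tr}[(B^2-m_2I)\hat H]=\operatorname{tr}[(K^2-m_2I)H]=-\frac1p\sum_{i<j}(\lambda_i+\lambda_j)(\kappa_i-\kappa_j)^2\le-2\lambda_-pv .$$

By (A11), $E\|\hat H\|_F^2=O(p+p^4/n)$. Cauchy–Schwarz therefore gives

$$E\|B^2-m_2I\|_F^2\ge\frac{pn}{C(n+p^3)}.$$

With (A13) and (A14), this proves (4.1b). Q.E.D.

### Proof of Theorem 3 (Cubic Threshold)

Under C.1, $n_0\ge p^3/C$ and $R_{\rm iso}-R_{\rm kn}$ has order $p^2/n$. Since $\eta\to0$, the lower bound follows from (3.2).

Theorem 2b gives constants $C_1,c_1>0$ such that

$$\limsup\omega_n\le\min\left\{\frac{C_1}{\alpha},\ 1-\frac{c_1\alpha}{1+\alpha}\right\},$$

with limiting values understood at $\alpha=0$ and $\alpha=\infty$. For $\alpha\ge2C_1$, the first term is at most $1/(1+\alpha/(2C_1))$. For $\alpha\le2C_1$, the second is at most $1/(1+c_2\alpha)$, where $c_2=c_1/(1+2C_1)$. This proves (4.2). The two equivalences follow from (4.2), C.1, and Theorem 2a. Q.E.D.
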